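# The generalized stable set problem beyond perfect bidirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized stable set problem asks for a maximum weight 0–1 solution of the degree-two inequalities given by a bidirected graph. Tamura solved it in polynomial time for closed bidirected graphs whose underlying graphs are perfect. We show that it remains polynomial whenever every facet of the stable set polytope of the underlying graph has a near-bipartite support. This covers all perfect, t-perfect, h-perfect and near-bipartite underlying graphs. More generally, under a condition on the signs inside facet supports, called facet-tameness, the theta rank of a closed bidirected graph is at most that of its underlying graph. We also prove, with no condition on facets or signs, that every $(\max,+)$ circuit for the maximum weighted stable set problem on the underlying graph yields an algorithm for the closed bidirected graph with quadratic overhead. In particular, the problem is polynomial for closed bidirected graphs with $P_6$-free underlying graphs.

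## 1 Introduction

In a *bidirected graph* $G=(V,E)$, a notion due to Edmonds and Johnson [4], each edge carries a sign at each of its ends. Give every vertex $v$ a variable $x_v$ and two *literals* $x_v^+=x_v$ and $x_v^-=1-x_v$. An edge with sign $\sigma$ at $u$ and sign $\tau$ at $v$ stands for the inequality
$$x_u^\sigma+x_v^\tau\le 1 .$$
We write $X(G)$ for the set of 0–1 vectors satisfying all these inequalities, and call them the *solutions* of $G$. For $w\in\mathbf Z^V$, the *generalized stable set problem* is
$$\text{maximize}\ \Big\{\sum_{v\in V}w_vx_v \;\Big|\; x\in X(G)\Big\}.\tag{1.1}$$
If all signs are plus, this is the maximum weighted stable set problem. Every feasible instance can be reduced in polynomial time to one in which $G$ is simple and transitive, or *closed* [14, 24]. Our results concern closed bidirected graphs. The *underlying graph* $\underline G$ is obtained by making all signs plus, and we ask when a method for stable sets of $\underline G$ also solves (1.1).

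Sewell [21] and Tamura [24] reduced (1.1) to the stable set problem on a subgraph of $\underline G$. Tamura's main theorem [24, Theorem 4.2] adds that the reduction preserves perfectness, so that the method of Grötschel, Lovász and Schrijver [10] solves (1.1) for perfect bidirected graphs. Fujie and Tamura [8] obtained the same class from a direct semidefinite relaxation. Nakamura and Tamura gave a polynomial algorithm for claw-free bidirected graphs [19] and a linear one for triangulated bidirected graphs [20]. Stable set algorithms for classes closed under taking subgraphs, such as graphs with boundedly many disjoint odd cycles [6], carry over through the reduction. To our knowledge, these are the known polynomial cases described by the underlying graph.

Semidefinite programming solves the stable set problem for many imperfect graphs. A graph is *near-bipartite* if deleting any vertex together with its neighbors leaves a bipartite graph. Lovász and Schrijver's operator $LS_+$ [18] gives the stable set polytope in one round whenever all facets have near-bipartite supports. Graphs with this property are called *joined a-perfect*. They include the perfect and the near-bipartite graphs. They also include the t-perfect and h-perfect graphs, whose facets are supported on cliques and odd holes. It is conjectured that one round of $LS_+$ is exact for no other graph [2].

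The reduction of [21, 24] does not preserve this class. Consider the closed bidirected graph given by a cycle $1,2,3,4,5$ of $(+,+)$-edges and by
$$x_t\le x_1,\qquad x_t+x_i\le1\quad (i=2,3,4,5),\qquad\text{for } t=6,7.\tag{1.2}$$
Its underlying graph is near-bipartite. For positive weights the reduction deletes the edges from $6$ and $7$ to $1$. The resulting graph has the facet $x_1+\dots+x_6\le 2$, whose support is not near-bipartite. Nor does the reduction preserve the absence of an induced six-vertex path $P_6$. If we add $x_3\le x_1$ and $x_5\le x_7$ to a path $1,\dots,7$ of $(+,+)$-edges, the underlying graph is $P_6$-free, but the reduction returns $P_7$.

We therefore keep all edges and change only their signs. This leads to three results for a closed bidirected graph $G$.

1. If $\underline G$ is joined a-perfect, then (1.1) is solvable in polynomial time, whatever the signs are. The same holds for all facet-tame $G$ for which $\underline G$ has bounded theta rank (Theorem 4.3; the terms are defined in Section 2). Tamura's polynomial-time result is the case of rank one.
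2. If $\underline G$ has no induced 4-wheel, then (1.1) reduces to a single stable set problem on $\underline G$ itself (Proposition 3.3).
3. A $(\max,+)$ circuit of size $s$ for the stable set problem on $\underline G$ solves (1.1) in $O(s|V|^2)$ operations (Theorem 5.2). Hence (1.1) is polynomial if $\underline G$ is $P_6$-free (Corollary 5.4).

For a poset, the passage from $G$ to $\underline G$ is the passage from Stanley's order polytope to his chain polytope [23]. Changing one element at a time is familiar in that setting [5]. The obstruction that we call a split vertex is the X-shaped subposet of Hibi and Li [12], and Proposition 3.3 extends their affine equivalence to bidirected graphs. The main new step is Theorem 3.6, which allows split vertices as long as they are not split inside a co-component of a facet support.

Section 2 fixes notation and collects basic facts. Section 3 studies the elimination of signs and its effect on polytopes. Section 4 proves the main theorem, and Section 5 treats dynamic programming.

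## 2 Preliminaries

A bidirected graph is *simple* if it has no loops and at most one edge between any two vertices. It is *transitive* if any two edges $ij$ and $jk$ with $i\ne k$ and opposite signs at $j$ are accompanied by an edge $ik$ that has the sign of $ij$ at $i$ and the sign of $jk$ at $k$. From now on $G$ is closed and has $n$ vertices. Its induced subgraphs $G[U]$ are closed too. Adjacency, cliques and stable sets refer to $\underline G$ unless we say otherwise. We put $P_I(G)=\operatorname{conv}X(G)$, so that $P_I(\underline G)$ is the stable set polytope.

Let $N^+(v)$ and $N^-(v)$ be the sets of neighbors joined to $v$ by an edge with a plus, respectively minus, sign at $v$. By transitivity,
$$\text{every vertex of }N^+(v)\text{ is adjacent to every vertex of }N^-(v).\tag{2.1}$$
The *reflection* at $v$ reverses all signs at $v$. It replaces $x_v$ by $1-x_v$ and preserves closedness and $\underline G$.

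For a vertex $v$ and $z\in X(G-v)$, put $p(z)=1$ if some edge with a minus sign at $v$ has a true literal at its other end, and $p(z)=0$ otherwise. Define $q(z)$ in the same way from the edges with a plus sign at $v$. Thus $p$ records that $x_v$ is forced to be $1$, and $q$ that it is forced to be $0$.

**Proposition 2.1.** *We have $p+q\le1$ on $X(G-v)$. For $t\in\{0,1\}$, the vector $(z,t)$ is a solution of $G$ if and only if $p(z)\le t\le 1-q(z)$. Consequently $X(G[U])$ is the projection of $X(G)$ for every $U\subseteq V$.*

**Proof.** If $p(z)=q(z)=1$, there are edges $vu$ and $vu'$ with opposite signs at $v$ whose literals at $u$ and $u'$ are true. Then $z$ violates the edge $uu'$ given by transitivity. The second assertion restates the inequalities at $v$. The third follows by adding vertices one at a time. ∎

The next fact is the usual description of cubes in a median graph (see [1]). By (2.1), a maximal stable set $I$ meets exactly one of $N^+(v)$ and $N^-(v)$ for each $v\notin I$. Put $c^I_v=0$ in the first case and $c^I_v=1$ in the second.

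**Proposition 2.2.** *If $I$ is a maximal stable set, every 0–1 vector that agrees with $c^I$ outside $I$ is a solution of $G$.*

**Proof.** On an edge $uv$ with $u\in I$, the literal at $v$ is false by definition. Let $uv$ be an edge with $u,v\notin I$ whose literal at $u$ is true. Then some edge $iu$ with $i\in I$ has the opposite sign at $u$. Transitivity gives an edge $iv$ with the same sign at $v$ as $uv$. So the literal at $v$ is false. ∎

The *theta rank* $\rho(G)$ is the least $k\ge1$ such that every affine function that is nonnegative on $X(G)$ agrees on $X(G)$ with a sum of squares of polynomials of degree at most $k$. This is the level at which the theta bodies of Gouveia, Parrilo and Thomas [9], a form of Lasserre's hierarchy [16], become exact. An undirected graph has theta rank one if and only if it is perfect [9].

The rank is invariant under invertible affine maps. Also $\rho(\underline G[U])\le\rho(\underline G)$, as one sees by setting the variables outside $U$ to zero. The following consequence of bounded rank is standard, but we verify the numerical conditions that it needs.

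**Proposition 2.3.** *For each fixed $k$, problem (1.1) is solvable in polynomial time for closed bidirected graphs with $\rho(G)\le k$.*

**Proof.** Let $\mathcal S_d$ be the family of stable sets of size at most $d$, and write $x^S=\prod_{v\in S}x_v$. The product of the two literals of an edge $uv$ vanishes on $X(G)$, so $x_ux_v$ agrees there with an affine function. Hence every monomial of degree $d$ reduces to an integer combination of the $x^S$ with $S\in\mathcal S_d$.

For a stable set $S$, choose a maximal stable set containing it. Proposition 2.2 gives a set $Z_S$ of $2^{|S|}$ solutions that differ only on $S$. Take a nontrivial combination of stable set monomials, and let $S$ be inclusionwise maximal among those with a nonzero coefficient. Up to sign, this coefficient is the alternating sum of the values on $Z_S$. Thus these monomials are linearly independent on $X(G)$. Moreover, those indexed by $\mathcal S_k$ are already independent on $Z=\bigcup_{S\in\mathcal S_k}Z_S$.

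Let $B$ be the set of linear functionals $L$ on the span of $\{x^S\mid S\in\mathcal S_{2k}\}$ such that $L(1)=1$ and the matrix $(L(x^Sx^T))_{S,T\in\mathcal S_k}$ is positive semidefinite. Use the numbers $L(x^S)$, $S\ne\emptyset$, as coordinates. Evaluation at any solution belongs to $B$. Since $\rho(G)\le k$, the projection $L\mapsto (L(x_v))_{v\in V}$ maps $B$ onto $P_I(G)$.

The $2\times2$ minors show that all coordinates lie in $[-1,1]$. Averaging over $Z$ gives a point of $B$ whose matrix is positive definite and has polynomial encoding length. So $B$ contains a known ball of radius $2^{-\mathrm{poly}(n)}$. The ellipsoid method [10] therefore optimizes over $B$ to any accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

Finally, number the vertices $1,\dots,n$ and replace $w_j$ by $2^nw_j+2^{j-1}$. The new problem has a unique optimum $x^*$, which is optimal for $w$, and every other solution is worse by at least $1$. A point of $P_I(G)$ whose value is within $1/4$ of the optimum thus differs from $x^*$ by at most $1/4$ in each coordinate. Rounding a sufficiently accurate answer gives $x^*$. ∎

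We now state our condition on signs. The *co-components* of $U\subseteq V$ are the vertex sets of the components of the complement of $\underline G[U]$. A *facet support* is the set of vertices with nonzero coefficients in a facet-defining inequality of $P_I(\underline G)$. Every singleton is a facet support. The empty set counts as a clique.

- A vertex $v\in A$ is *split in* $A$ if neither $N^+(v)\cap A$ nor $N^-(v)\cap A$ is a clique.
- $G$ is *tame* if no vertex is split in the co-component of $V$ that contains it.
- $G$ is *facet-tame* if $G[U]$ is tame for every facet support $U$.

By (2.1), a split vertex is the hub of an induced *4-wheel*, that is, it is adjacent to all vertices of an induced 4-cycle. Tameness is preserved by reflections and by taking induced subgraphs. Facet-tameness is much weaker than tameness. For example, it always holds if $\underline G$ is perfect, because the facet supports are then cliques.

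We quote two known results. Perfectness of a bidirected graph is defined through its polytope in [24], but the first result lets us work with $\underline G$ alone.

**Theorem 2.4** ([13, 21]). *A closed bidirected graph is perfect if and only if its underlying graph is perfect.*

For $k\ge2$ and $m\ge 2k$, the *antiweb* with parameters $m,k$ has vertex set $\mathbf Z_m$, and $i$ is adjacent to $i+k,\dots,i+m-k$.

**Theorem 2.5** (Shepherd [22]). *Apart from nonnegativity, each facet of the stable set polytope of a near-bipartite graph has the form*
$$\sum_{v\in Q}x_v+\sum_{j=1}^r\frac1{k_j}\sum_{v\in A_j}x_v\le1,\tag{2.2}$$
*where $Q$ is a possibly empty clique, $r\ge0$, each $A_j$ induces an antiweb with parameters $|A_j|,k_j$, and the sets $Q,A_1,\dots,A_r$ are disjoint and completely joined to one another.*

## 3 A sign elimination for bidirected graphs

Let $G^v$ be obtained from $G$ by making all signs at $v$ plus. We call this the *sign elimination* at $v$. The graph $G^v$ is closed. Indeed, no two edges have opposite signs at $v$ any longer, and every other instance of transitivity is inherited from $G$. Sign elimination leaves $N^\pm(u)$ unchanged for $u\neq v$, so it preserves tameness and facet-tameness. Applying it at all vertices gives $\underline G$.

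With $p$ and $q$ defined in $G$, a 0–1 vector $(z,y)$ is a solution of $G^v$ exactly when
$$z\in X(G-v)\quad\text{and}\quad y\le 1-p(z)-q(z).\tag{3.1}$$
To pass to polytopes, let $\bar z\in P_I(G-v)$ and define the nonempty polytope
$$R_G(\bar z)=\{(\mathbb E_\mu p,\ \mathbb E_\mu q)\mid \mu\text{ is a probability distribution on }X(G-v)\text{ with mean }\bar z\}.$$

**Proposition 3.1.** *Let $\bar z\in P_I(G-v)$.*

(a) *$(\bar z,t)\in P_I(G)$ if and only if $a\le t\le1-b$ for some $(a,b)\in R_G(\bar z)$.*

(b) *$(\bar z,y)\in P_I(G^v)$ if and only if $0\le y\le 1-a-b$ for some $(a,b)\in R_G(\bar z)$.*

**Proof.** For necessity, take expectations in Proposition 2.1 and in (3.1). For sufficiency, extend all solutions in the support of $\mu$ by their least feasible values, and separately by their greatest feasible values. Then take a convex combination of the two means. ∎

Thus $G^v$ sees only the sum $a+b$, while $G$ needs both terms. We first treat the case in which one of them is affine.

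**Lemma 3.2.** *If $N^-(v)$ is a clique, then $p$ agrees on $X(G-v)$ with a sum of literals of distinct vertices. The same holds for $q$ if $N^+(v)$ is a clique.*

**Proof.** For $u\in N^-(v)$, let $\ell_u$ be the literal at $u$ of the edge $uv$, so that $p=\max_u\ell_u$. Take distinct $u,u'\in N^-(v)$. The edge $uu'$ cannot have the literals $1-\ell_u$ and $1-\ell_{u'}$, since transitivity at $u$ would then give a second edge between $v$ and $u'$. So this edge says $\ell_u+\ell_{u'}\le1$, or $\ell_u\le\ell_{u'}$, or $\ell_{u'}\le\ell_u$.

Since $G$ is closed, the edges of the last two kinds form a strict partial order. The literals that are maximal in this order exclude one another, and $p$ is their sum. The assertion on $q$ follows by reflection. ∎

**Proposition 3.3.** *Suppose that no vertex is split in $V$, as is the case when $\underline G$ has no induced 4-wheel. Then an invertible affine map sends $X(G)$ onto $X(\underline G)$, and (1.1) reduces in polynomial time to one maximum weighted stable set problem on $\underline G$.*

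**Proof.** Take a vertex $v$. After a reflection if necessary, $N^-(v)$ is a clique. By Lemma 3.2, the map $(z,t)\mapsto(z,t-p(z))$ extends to an invertible affine map. By Proposition 2.1 and (3.1), it sends $X(G)$ onto $X(G^v)$. Rewriting the objective function in the new coordinates at most doubles the largest absolute value of a weight. No vertex of $G^v$ is split in $V$, so we can repeat this at every vertex. ∎

For instance, the quasi-polynomial algorithm for even-hole-free graphs [3] applies to (1.1) whenever $\underline G$ is even-hole-free.

We next describe how a co-component is attached to the rest of the graph.

**Lemma 3.4.** *Let $A$ be a co-component of $V$ and let $B=V\setminus A$. After reflections at vertices of $B$, there are a partition $B_1,\dots,B_r$ of $B$ into nonempty sets and points $o^1,\dots,o^r\in X(G[A])$ with the following properties.*

(a) *Every edge leaving $B_j$ has a plus sign at its end in $B_j$, and $0\in X(G[B_j])$.*

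(b) *The solutions of $G$ are the vectors with $x_A\in X(G[A])$ and $x_B=0$, together with, for each $j$, the vectors with $x_A=o^j$, $x_{B_j}\in X(G[B_j])\setminus\{0\}$ and $x_{B\setminus B_j}=0$.*

**Proof.** Each $u\in B$ is adjacent to all of $A$. The complement of $\underline G[A]$ is connected, so by (2.1) all edges from $u$ to $A$ have the same sign at $u$. Reflect so that this sign is plus. Then $x_u=1$ forces $x_A=o^u$, where $o^u$ makes false all the literals in $A$ of these edges. Some solution has $x_u=1$ by Proposition 2.1, so $o^u\in X(G[A])$. Partition $B$ according to the value of $o^u$.

If $o^u\ne o^{u'}$, the edges from $u$ and $u'$ have opposite signs at some vertex of $A$, and so $uu'$ is a $(+,+)$-edge. There is no $(-,-)$-edge $uu'$ inside $B$, because transitivity at $u$ would give an edge from $u'$ to $A$ with a minus sign at $u'$. This proves (a), and shows that every solution has a form listed in (b). Conversely, the listed vectors satisfy all edges by (a) and the definition of $o^j$. ∎

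The following lemma says that in a tame graph the probabilities of forcing $x_v=1$ and of forcing $x_v=0$ can be minimized simultaneously.

**Lemma 3.5.** *If $G$ is tame, then for every $v\in V$ and every $\bar z\in P_I(G-v)$ the set $R_G(\bar z)$ has a componentwise least element.*

**Proof.** Apply Lemma 3.4 to the co-component $A$ containing $v$. By symmetry we may assume that $N^-(v)\cap A$ is a clique. Say that $z\in X(G-v)$ has *type* $0$ if $z_B=0$, and *type* $j$ if $z_{B_j}\ne0$. By Proposition 2.1 and Lemma 3.4, every solution of $G-v$ has exactly one type.

A solution of type $j\geq 1$ agrees with $o^j$ on $A\setminus\{v\}$. Its only extension has $x_v=o^j_v$, so it has $(p,q)=(o^j_v,1-o^j_v)$. Let $z^j$ be the solution of type $0$ that agrees with $o^j$ on $A\setminus\{v\}$. It also extends by $x_v=o^j_v$, whence
$$p(z^j)\le o^j_v,\qquad q(z^j)\le1-o^j_v.\tag{3.2}$$

Among the distributions on $X(G[B_j])$ with mean $\bar z_{B_j}$, choose one, $\nu_j$, for which the total probability $\gamma_j$ of the nonzero vectors is least. Let $\mu$ be any distribution on $X(G-v)$ with mean $\bar z$. It gives type $j$ a probability $\lambda_j\ge\gamma_j$. Remove this part of $\mu$. In its place put the nonzero part of $\nu_j$, extended to solutions of type $j$, and put mass $\lambda_j-\gamma_j$ on $z^j$. The mean is unchanged, and by (3.2) neither $\mathbb Ep$ nor $\mathbb Eq$ increases. Doing this for every $j\ge1$ gives a distribution in which type $j$ has probability exactly $\gamma_j$. Call such distributions *reduced*.

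All reduced distributions with mean $\bar z$ have the same value $a^*$ of $\mathbb Ep$. Indeed, the types $j\ge1$ contribute $\sum_j\gamma_jo^j_v$. On type $0$, the function $p$ is the one defined in $G[A]$, and it is affine in $z_{A\setminus\{v\}}$ by Lemma 3.2. The total mass of type $0$ is $1-\sum_j\gamma_j$, and its contribution to the mean of a coordinate $u\in A\setminus\{v\}$ is $\bar z_u-\sum_j\gamma_jo^j_u$. Both are fixed.

So every point of $R_G(\bar z)$ dominates a point of $R_G(\bar z)$ with first coordinate $a^*$. Applying this to a point whose second coordinate is least gives the least element. ∎

We can now show that the subgraphs which describe the stable set polytope also describe $P_I(G)$.

**Theorem 3.6.** *Let $G$ be a facet-tame closed bidirected graph, and let $\mathcal U$ be the family of facet supports. Then*
$$P_I(G)=\{x\in\mathbf R^V\mid x_U\in P_I(G[U])\text{ for all }U\in\mathcal U\}.\tag{3.3}$$

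**Proof.** The left side is contained in the right side, and equality holds when $G=\underline G$. Sign eliminations lead from $G$ to $\underline G$, and they preserve $\mathcal U$ and facet-tameness. It therefore suffices to deduce (3.3) for $G$ from (3.3) for $G^v$.

Let $x=(\bar z,t)$ belong to the right side for $G$, where $t=x_v$. For each $U\in\mathcal U$ containing $v$, let $(a_U,b_U)$ be the least element of $R_{G[U]}(\bar z_{U\setminus\{v\}})$, which exists by Lemma 3.5. Proposition 3.1(a) gives
$$a_U\le t\le1-b_U.\tag{3.4}$$
Choose such a set $W$ for which $a_W+b_W$ is largest, and put $y=1-a_W-b_W\ge0$.

By Proposition 3.1(b), the restriction of $(\bar z,y)$ to $U$ lies in $P_I(G^v[U])$ for every $U\in\mathcal U$ containing $v$. For the other members of $\mathcal U$, the condition is the same as for $x$. Hence $(\bar z,y)\in P_I(G^v)$. By Proposition 3.1(b) again, some distribution $\mu$ on $X(G-v)$ with mean $\bar z$ satisfies
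$$\mathbb E_\mu p+\mathbb E_\mu q\le a_W+b_W.$$

A value of $x_v$ that is forced in $G[W]$ is also forced in $G$. Projecting $\mu$ to $W\setminus\{v\}$ therefore shows that $\mathbb E_\mu p\ge a_W$ and $\mathbb E_\mu q\ge b_W$. So both are equalities, and $(a_W,b_W)\in R_G(\bar z)$. Now (3.4) and Proposition 3.1(a) give $x\in P_I(G)$. ∎

## 4 A semidefinite relaxation of the generalized stable set problem

Theorem 3.6 reduces the study of the theta rank to tame graphs.

**Lemma 4.1.** *If $G$ is tame, then $\rho(G)\le\rho(\underline G)$.*

**Proof.** Put $k=\rho(\underline G)$ and use induction on $n$. If $V$ has only one co-component, Proposition 3.3 applies. Otherwise use Lemma 3.4, and put $V_1=V\setminus B_1$ and $o=(o^1,0)\in X(G[V_1])$. Then
$$X(G)=\big(X(G[V_1])\times\{0\}\big)\cup\big(\{o\}\times X(G[B_1])\big),$$
and the two parts meet in $(o,0)$.

Let $s(\xi,\eta)$ be affine and nonnegative on $X(G)$, and put $c=s(o,0)$. Both $G[V_1]$ and $G[B_1]$ are tame, so by induction they have rank at most $k$. Hence there are vectors $g,h$ of polynomials of degree at most $k$ such that
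$$s(\xi,0)=\|g(\xi)\|^2\ \text{ on }X(G[V_1]),\qquad s(o,\eta)=\|h(\eta)\|^2\ \text{ on }X(G[B_1]).$$
Pad $g$ and $h$ with zeros to a common length. The vectors $g(o)$ and $h(0)$ both have norm $\sqrt c$, so after applying an orthogonal transformation to $h$ we may assume that they are equal. Then
$$s(\xi,\eta)=\|g(\xi)+h(\eta)-g(o)\|^2$$
on each of the two parts of $X(G)$. ∎

**Lemma 4.2.** *If $\underline G$ is joined a-perfect, then $G$ is facet-tame and $\rho(\underline G)\le2$.*

**Proof.** A facet-defining inequality of $P_I(\underline G)$ with support $U$ also defines a facet of $P_I(\underline G[U])$. By Theorem 2.5, it is a nonnegativity constraint or has the form (2.2). So the co-components of $U$ are singletons and antiwebs.

In an antiweb, consecutive vertices in the list $i+k,\dots,i+m-k$ of neighbors of $i$ are nonadjacent. By (2.1), all edges of the antiweb at $i$ have the same sign at $i$. Thus $G[U]$ is tame.

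The bound on the rank is essentially the argument of [18]. It suffices to treat the slack of each facet, and $x_v=x_v^2$. Write the slack of (2.2) as $s=1-\sum_jf_j$, with one term $f_j$ for each antiweb and for each vertex of $Q$. The product of two different terms vanishes on stable sets, so
$$s=s^2+\sum_jf_j(1-f_j).$$
For a vertex of $Q$ we have $f_j(1-f_j)=0$. For an antiweb with parameters $m,k$ we have, on stable sets,
$$f_j(1-f_j)=\frac1{k^2}\sum_{i\in\mathbf Z_m}\sum_{d=1}^{k-1}x_i(1-x_{i+d}-x_{i+d-k}).$$
Since $i+d$ and $i+d-k$ are adjacent, each summand takes only the values $0$ and $1$. It is therefore the square of a polynomial of degree two. ∎

This brings us to the main theorem.

**Theorem 4.3.** *Every facet-tame closed bidirected graph $G$ satisfies $\rho(G)\le\rho(\underline G)$. Hence, for each fixed $k$, the generalized stable set problem is solvable in polynomial time for facet-tame closed bidirected graphs with $\rho(\underline G)\le k$.*

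*In particular, it is solvable in polynomial time for all closed bidirected graphs whose underlying graphs are joined a-perfect. These include the perfect, t-perfect, h-perfect and near-bipartite underlying graphs.*

**Proof.** Let $s$ be affine and nonnegative on $X(G)$. By Theorem 3.6 and Farkas' lemma, $s$ is the sum of a nonnegative constant and of affine functions $s_U(x_U)$, $U\in\mathcal U$, where $s_U$ is nonnegative on $X(G[U])$. Lemma 4.1 gives
$$\rho(G[U])\le\rho(\underline G[U])\le\rho(\underline G).$$
So each $s_U$ agrees on $X(G)$ with a sum of squares of polynomials of degree at most $\rho(\underline G)$. The remaining assertions follow from Proposition 2.3 and Lemma 4.2. ∎

The algorithm needs only $G$, $w$ and $k$. It neither finds the facets nor tests the hypothesis. By Theorem 2.4, the case $k=1$ consists exactly of the perfect bidirected graphs of [24]. We do not know whether facet-tameness can be dropped for larger $k$, and the theorem does not subsume the claw-free case [19].

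We illustrate the argument with the example (1.2). Here $N^+(1)=\{2,5\}$ and $N^-(1)=\{6,7\}$, so vertex $1$ is split in $V$ and Proposition 3.3 does not apply to $G$. Every facet support, however, lies in one of the two 5-wheels $U_t=\{1,\dots,5,t\}$, $t=6,7$. On $U_t$, the substitution $y_1=x_1-x_t$ turns $P_I(G[U_t])$ into the stable set polytope of the wheel. Theorem 3.6 thus describes $P_I(G)$ by $x\ge0$, $x_1+x_2\le1$, $x_1+x_5\le1$ and, for $t=6,7$,
$$x_t\le x_1,\qquad x_i+x_{i+1}+x_t\le1\quad(i=2,3,4),\qquad x_1+\dots+x_5+x_t\le2 .$$

## 5 A transfer of dynamic programming

In this section $G$ is an arbitrary closed bidirected graph. After reflections we may assume that $w\ge0$. Let $G_{++}$ be the undirected graph on $V$ formed by the $(+,+)$-edges. For $I\subseteq V$ put
$$M(I)=I\cup\{v\in V\mid I\cap N^-(v)\ne\emptyset\}.$$
Note that $M(I\cup I')=M(I)\cup M(I')$. The next lemma is a form of the reduction of Sewell [21] and Tamura [24].

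**Lemma 5.1.** (a) *If $I$ is stable in $\underline G$, then $M(I)$ is stable in $G_{++}$. If $I$ is also maximal, then $M(I)$ is the support of a solution of $G$.*

(b) *Given a stable set $Y$ of $G_{++}$, one can find in $O(n^2)$ time a maximal stable set $I$ of $\underline G$ with $Y\subseteq M(I)$.*

**Proof.** (a) For maximal $I$, apply Proposition 2.2 with $x_v=1$ on $I$. The support of a solution is stable in $G_{++}$, and the general case follows because $M$ is monotone.

(b) The edges inside $Y$ that say $x_u\le x_v$ form a strict partial order. Let $Y_0$ be the set of its minimal elements. All edges inside $Y_0$ are $(-,-)$-edges. Hence a maximal stable set $I_0$ of $\underline G[Y_0]$ satisfies $Y_0\subseteq M(I_0)$.

For $v\in Y\setminus Y_0$, there is an edge $x_u\le x_v$ with $u\in Y_0$. Either $u\in I_0$, or a $(-,-)$-edge joins $u$ to some $i\in I_0$. In the latter case, transitivity gives an edge $iv$ with a minus sign at $v$. So $v\in M(I_0)$ in both cases. Extend $I_0$ to a maximal stable set. ∎

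A *$(\max,+)$ circuit* is an acyclic network whose input gates are the constant $0$ or variables indexed by $V$, and whose other gates take the maximum or the sum of two earlier gates. It is a *stable set circuit* for a graph if its output is the maximum weight of a stable set for every nonnegative weight vector. Such circuits are the usual model of pure dynamic programming; see Korhonen [15].

Each gate $g$ *produces* a nonempty family $\mathcal I_g$ of multisets of vertices. An input gate produces $\{\emptyset\}$ or $\{\{u\}\}$. A maximum gate takes the union of the two families, and a sum gate takes all pairwise sums. The value of $g$ is the maximum weight of a member of $\mathcal I_g$.

**Theorem 5.2.** *Given a closed bidirected graph $G$, a weight vector $w$, and a stable set circuit for $\underline G$ with $s$ gates, problem (1.1) can be solved in $O(sn^2)$ operations.*

**Proof.** Discard the gates that do not lead to the output. Evaluating the circuit on the characteristic vectors of vertices and of edges shows that the output produces only stable sets. Evaluating it on the characteristic vector of a maximal stable set shows that this set is produced.

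Let $A_g$ be the union of the members of $\mathcal I_g$. Every member of $\mathcal I_g$ is contained in a member produced by the output. Hence, at a sum gate with predecessors $1$ and $2$, no edge of $\underline G$ joins $A_1$ to $A_2$.

Put $W_g=M(A_g)$, and let $J_g$ be the set of isolated vertices of $G_{++}[W_g]$. We compute for each gate a stable set $Y_g$ of $G_{++}$ such that
$$J_g\subseteq Y_g\subseteq W_g\quad\text{and}\quad w(Y_g)\ge w(M(I)\cup J_g)\ \text{ for all }I\in\mathcal I_g.\tag{5.1}$$
At an input gate take $Y_g=W_g$, which is stable by Lemma 5.1(a).

At a maximum gate, let $Y_g$ be the heavier of $Y_1\cup J_g$ and $Y_2\cup J_g$. Both sets are stable in $G_{++}$. For $i=1,2$ we have $J_g\cap W_i\subseteq J_i\subseteq Y_i$. So every $I\in\mathcal I_i$ satisfies
$$w(Y_i\cup J_g)=w(Y_i)+w(J_g\setminus W_i)\ge w(M(I)\cup J_i)+w(J_g\setminus W_i)\ge w(M(I)\cup J_g).$$

At a sum gate, put $Y_g=Y_1\cup Y_2$. Apply Lemma 5.1(a) to the stable sets $\{u_1,u_2\}$ with $u_1\in A_1$ and $u_2\in A_2$. It shows that no edge of $G_{++}$ has one end in $W_1$ and the other in $W_2$. Thus $Y_g$ is stable, $J_g=J_1\cup J_2$, and $D=W_1\cap W_2$ is contained in $J_1\cap J_2$. For $I_1\in\mathcal I_1$ and $I_2\in\mathcal I_2$ it follows that
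$$Y_1\cap Y_2=D=(M(I_1)\cup J_1)\cap(M(I_2)\cup J_2).$$
Adding the inequalities (5.1) for the two predecessors and subtracting $w(D)$ gives (5.1) for $g$.

Each gate takes $O(n^2)$ operations. At the output we obtain a stable set $Y$ of $G_{++}$ with $w(Y)\ge w(M(I))$ for every maximal stable set $I$ of $\underline G$. By Lemma 5.1(b), the support of every solution lies in such a set $M(I)$, so $w(Y)$ is at least the optimum of (1.1). Lemma 5.1 then extends $Y$ to the support of a solution, which must be optimal. ∎

We apply this to $P_6$-free graphs by means of the following result.

**Theorem 5.3** (Grzesik, Klimošová, Pilipczuk and Pilipczuk [11, Theorem 2]). *Given a $P_6$-free graph, one can compute in polynomial time a family $\mathcal F$ of vertex sets with the following property. For every maximal stable set $I$, edges not incident to $I$ can be added to obtain a chordal graph all of whose maximal cliques belong to $\mathcal F$.*

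**Corollary 5.4.** *The generalized stable set problem is solvable in polynomial time for closed bidirected graphs whose underlying graphs are $P_6$-free.*

**Proof.** We write the dynamic program of [7, 17] as a circuit. Compute $\mathcal F$ for $\underline G$. Let $C$ range over the components of $\underline G$ and of the graphs $\underline G-\Omega$ with $\Omega\in\mathcal F$. Let $N(C)$ be the set of neighbors of $C$ outside $C$. For $Q\subseteq N(C)$ with $|Q|\le1$, define $f(C,Q)$ as the maximum of $0$ and of all the expressions
$$w(Q'\cap C)+\sum_D f(D,Q'\cap N(D)).$$
Here $\Omega\in\mathcal F$ meets $C$ and contains $N(C)$, the set $Q'\subseteq\Omega$ satisfies $|Q'|\le1$ and $Q'\cap N(C)=Q$, and $D$ runs over the components of $\underline G[C\setminus\Omega]$. Each $D$ is a component of $\underline G-\Omega$ and is smaller than $C$. So these formulas define a circuit of polynomial size. Its output is the sum of $f(C,\emptyset)$ over the components $C$ of $\underline G$. By induction, $f(C,Q)$ produces only stable subsets of $C$ with no neighbor in $Q$.

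Let $I$ be a maximal stable set. A clique tree of the chordal graph in Theorem 5.3 is a tree decomposition of $\underline G$ whose bags lie in $\mathcal F$ and contain at most one vertex of $I$ each. We claim that $f(C,I\cap N(C))$ produces $I\cap C$ whenever some bag $\Omega$ meets $C$ and contains $N(C)$.

Use this $\Omega$ and $Q'=I\cap\Omega$. For each $D$, the bags meeting $D$ form a subtree that avoids $\Omega$. The bag of this subtree nearest to $\Omega$ contains $N(D)$. So induction applies to $D$, and the claim follows.

The claim applies to every component of $\underline G$, and hence the output produces $I$. We therefore have a stable set circuit of polynomial size, and Theorem 5.2 completes the proof. ∎
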